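# Competitive Approximation of Convex Pareto Sets with Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A trade-off between several objectives is usually explored by solving weighted-sum problems, each of which can be expensive. Daskalakis, Diakonikolas and Yannakakis compared the number of solves with the size of the smallest $\varepsilon$-accurate set of solutions. They analyzed two objectives and left open what can be achieved with more. We treat weights as contexts and apply the selection rule of Mehta et al.: query where the optimistic and pessimistic values are farthest apart. For additive error and every fixed number $d$ of objectives, we prove that this rule has the best possible performance ratio up to a factor polylogarithmic in $1/\varepsilon$. The ratio is $O(\log^2(1/\varepsilon))$ for $d=3$, $\tilde\Theta(\varepsilon^{-1/2})$ for $d=4$, and $\varepsilon^{-d/2+\Theta(\sqrt d)}$ for large $d$. The same argument gives locally near-optimal sampling for multivariate convex regression in the supremum norm.

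## 1 Introduction

In treatment planning, engineering design and multi-objective reinforcement learning, the relative importance of the objectives is often unknown when the optimization is run. One therefore prepares a menu of solutions that contains a nearly optimal choice for every weighting. Each entry costs one run of a single-objective solver.

With $d$ objectives, the hardest instances need about $\varepsilon^{-(d-1)/2}$ entries. Many instances admit a far shorter menu, and a good method should then make few solver calls. Daskalakis et al. (2016) formalized this by the *performance ratio*: the number of calls divided by the length of the shortest accurate menu. For two objectives, they showed that the classical Chord algorithm has ratio $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and that every algorithm has ratio $\Omega(\log\log(1/\varepsilon))$. They asked how this kind of algorithm performs with three or more objectives, and what the best ratio is there.

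We view the question as an offline contextual problem. The learner chooses contexts (weights) during training, and its final policy is judged at the worst context. For such problems, Mehta et al. (2023) query the context with the widest gap between the optimistic and pessimistic values, and return the pessimistic policy. The gap at the queried context then bounds the gap everywhere. We combine this global bound with convexity to show that the rule never returns to a small region on which the value function is nearly affine.

Our main result is that no algorithm improves on this rule's performance ratio by more than a polylogarithmic factor, in any fixed dimension. The ratio is polylogarithmic exactly when $d\le3$. For three objectives, the best earlier bound we know is the instance-independent $O(1/\varepsilon)$, and we obtain $O(\log^2(1/\varepsilon))$.

## 2 Related Work

**Approximating Pareto Sets.** Refining where inner and outer approximations disagree most is an established method. It appears as the sandwich algorithm (Rote, 1992; Rennen et al., 2011) and as optimistic linear support (Roijers et al., 2015). Our algorithm is essentially the latter, and our contribution is its analysis. Known rates for related methods are worst-case, or asymptotic for smooth bodies (Lotov et al., 2004; Ararat et al., 2024). Diakonikolas and Yannakakis (2008) compare the size of the *output* with the optimum. Bökler and Mutzel (2015) enumerate all $N$ extreme solutions exactly with $O(N^{\lfloor d/2\rfloor})$ calls, but this $N$ can be arbitrarily larger than the shortest approximate menu. Dobkin et al. (1986) showed that exact probing must verify facets as well as vertices. Our lower bounds are approximate versions of that observation.

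**Approximating Convex Bodies.** Our partition of a simplex is a form of the cap covering of Bárány and Larman (1988). Arya et al. (2017) and Vernicos and Walsh (2021) relate such coverings to the face counts of approximating polytopes. We also use the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975). Exponential perturbations come from Kalai and Vempala (2005) and Miller et al. (2013), and the tail bound for near-ties appears in Elkin and Neiman (2017).

**Choosing Contexts Actively.** Char et al. (2019) introduced offline contextual optimization. Li et al. (2023) used the widest-gap rule for kernel models, and Mehta et al. (2023) extended it to preference feedback. We use their selection and output rules, and replace their information-gain analysis with a geometric one. Simchowitz et al. (2018) gave locally optimal adaptive sampling for convex regression in one variable. Section 5 treats any fixed number of variables.

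## 3 Problem Setting

Fix $d\ge2$ and let $k=d-1$. The context space $\mathcal X$ is the probability simplex in $\mathbb R^d$. An instance is an unknown nonempty compact set $K\subset[0,1]^d$ of actions, each identified with its vector of objectives. Its value function is
$$V_K(x)=\max_{a\in K}\langle x,a\rangle .$$

A finite set $P\subset K$ is *$\varepsilon$-accurate* if $V_P\ge V_K-\varepsilon$ on $\mathcal X$. Equivalently, the down-closed convex hulls of $P$ and $K$ are within Hausdorff distance $\varepsilon$ in $\ell_\infty$. Let $\mathrm{OPT}_\varepsilon(K)$ be the least size of such a set. A grid shows that it is at most $\lceil1/\varepsilon\rceil^d$.

An *exact oracle* answers a context $x$ with some maximizer of $\langle x,\cdot\rangle$ over $K$. A possibly randomized algorithm $\mathcal A$ is *correct* if, for every instance and exact oracle, it outputs an $\varepsilon$-accurate set with probability at least $2/3$. Let $\mathrm{cost}_{\mathcal A}(K)$ be its expected number of calls under the worst exact oracle. The best performance ratio is
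$$R_d(\varepsilon)=\inf_{\mathcal A\text{ correct}}\ \sup_K\ \frac{\mathrm{cost}_{\mathcal A}(K)}{\mathrm{OPT}_\varepsilon(K)} .$$

Our lower bounds allow exact oracles. Our upper bounds need only the following.

**Assumption 3.1.** For a known $\eta\in[0,\varepsilon/4]$, the answer at $x$ is a vector $a\in[-1,1]^d$ with $\langle\cdot,a\rangle\le V_K$ on $\mathcal X$ and $\langle x,a\rangle\ge V_K(x)-\eta$.

Every $\eta$-optimal point of $K$ is such an answer. Throughout, $c$ and $C$ are positive constants that depend only on $d$, the accuracy $\varepsilon$ is below a threshold that depends only on $d$, and $\Lambda=\log(1/\varepsilon)$.

## 4 Method and Analysis

The method keeps two convex functions that enclose $V_K$ and queries where they differ most.

### 4.1 Estimating the Value Function

After the calls $(x_s,a_s)_{s<t}$, define
$$
\begin{aligned}
L_t(x)&=\max\Big\{0,\ \max_{s<t}\langle x,a_s\rangle\Big\},\\
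U_t(x)&=\max\big\{\langle x,z\rangle: z\in[0,1]^d,\ \langle x_s,z\rangle\le\langle x_s,a_s\rangle+\eta\text{ for all }s<t\big\}.
\end{aligned}
$$
Both are convex and $1$-Lipschitz in $\ell_1$, and $L_t\le V_K\le U_t$. The gap $G_t=U_t-L_t$ satisfies $G_t(x_s)\le\eta$ for all $s<t$.

### 4.2 Selecting Contexts

> **Algorithm 1: MaxGap**
>
> For $t=1,2,\dots$:
> 1. Choose $x_t\in\arg\max_{x\in\mathcal X}G_t(x)$.
> 2. If $G_t(x_t)\le\varepsilon$, output $\{a_s:s<t\}$ and stop.
> 3. Otherwise call the oracle at $x_t$ and record its answer $a_t$.

When the answers lie in $K$, the output is $\varepsilon$-accurate. The gap is convex on each linear piece of $L_t$, so Step 1 needs one linear program per vertex of those pieces. For $d=2$ the interior vertices are normals of chords, and MaxGap is a best-first form of the Chord algorithm.

### 4.3 Bounding the Number of Calls

Let $T(K)$ be the largest number of calls that MaxGap can make on $K$ under Assumption 3.1.

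**Theorem 4.1.** For every instance $K$ there is a finite instance $K'$ with
$$|K'|\le\mathrm{OPT}_\varepsilon(K),\qquad \|V_{K'}-V_K\|_\infty\le C\varepsilon\Lambda,$$
such that every correct algorithm $\mathcal A$ satisfies
$$T(K)\le C\Lambda^{3d-2}\,\mathrm{cost}_{\mathcal A}(K').$$
In particular, the performance ratio of MaxGap is at most $C\Lambda^{3d-2}R_d(\varepsilon)$.

**Proof Sketch.** MaxGap makes only polylogarithmically many calls in any simplex on which $V_K$ is nearly affine. We obtain such simplices by adding a small random shift to each action of a shortest menu, which gives $K'$. Their number is controlled by the number of sets of actions that tie for the maximum. Above each such set one can hide a new action, which a correct algorithm must rule out. The shifts make near-ties rare, so one call rules out few hidden actions. Appendix A gives the proof.

**Concrete Performance Bounds.** Define, with $m,q$ ranging over positive integers,
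$$\alpha_d=\max_{mq\le d}\frac{(m-1)(q-1)}2,\qquad
\beta_d=\min\left\{\frac{d-2}{2}\Big(1-\frac1{\lfloor d/2\rfloor}\Big),\ \frac{d-1}2-\frac{\lfloor\sqrt{d/5}\rfloor}4\right\}.$$

**Theorem 4.2.**

(a) Every instance has $T(K)\le C\,\mathrm{OPT}_\varepsilon(K)^{\lfloor d/2\rfloor}\Lambda^{d-1}$. Conversely, for $C\le N\le\varepsilon^{-1/2}$ there is an instance with at most $N$ actions on which every correct algorithm has cost at least $cN^{\lfloor d/2\rfloor}$.

(b) The performance ratios satisfy
$$c\,\varepsilon^{-\alpha_d}\le R_d(\varepsilon)\le\sup_K\frac{T(K)}{\mathrm{OPT}_\varepsilon(K)}\le C\varepsilon^{-\beta_d}\Lambda^{2d-1}.$$

Part (a) gives the ratio $O(\Lambda^2)$ for three objectives. For four objectives, $\alpha_4=\beta_4=1/2$. As $d$ grows, both exponents are $d/2-\Theta(\sqrt d)$. The proof is in Appendix B.

## 5 Noisy Feedback

Suppose now that a sample at $x$ returns only $V_K(x)$ plus independent standard Gaussian noise. An estimator is *correct* if, on every instance, it outputs a function within $\varepsilon$ of $V_K$ in the supremum norm with probability at least $2/3$. After an affine rescaling of its values, every Lipschitz convex function on $\mathcal X$ has the form $V_K$. This is therefore adaptive convex regression in $k$ variables.

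**Theorem 5.1.** There is an estimator with the following guarantee. Let $K$ be any instance and let $K'$ be the instance constructed for Theorem 4.1. Let $S^*$ be the infimum, over correct estimators, of the expected number of samples on $K'$. With probability at least $2/3$, the estimator has error at most $\varepsilon$ on $K$ and uses at most
$$C\Lambda^{C}\min\{S^*,\ \varepsilon^{-2-k/2}\}$$
samples. On some instance, every correct estimator needs $c\,\varepsilon^{-2-k/2}$ samples in expectation.

The estimator is MaxGap with a simulated oracle. Appendix C gives the details.

## 6 Conclusion and Future Work

For additive error, choosing the context with the widest gap gives the best performance ratio up to logarithmic factors, for every fixed number of objectives.

Several questions remain. We have not determined the exact power of the logarithm, even for $d=3$. For $d\ge5$ we show that MaxGap is near-optimal, but our explicit exponents do not meet. The local guarantees compare with a nearby instance, which may be harder than $K$ itself. Finally, the constants grow quickly with $d$, and we have not treated the multiplicative error that Daskalakis et al. also study.

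## A Proof of Theorem 4.1

We prove an upper bound for MaxGap, a lower bound for all algorithms, and a perturbation lemma that connects them.

**Lemma A.1.** Let $\tau\ge\varepsilon$, and let $\sigma\subset\mathcal X$ be a $k$-simplex on which $|V_K-\ell|\le\tau$ for some affine $\ell$. Then MaxGap makes at most $C(\Lambda\tau/\varepsilon)^k$ calls in $\sigma$.

*Proof.* Put
$$\rho=\frac{\varepsilon}{16d^2},\qquad\omega=\frac{\varepsilon}{16\tau},\qquad\theta=\frac\omega{2d}.$$
The *type* of a point of $\sigma$ records the index of its largest barycentric coordinate, with ties broken by a fixed rule. For every other coordinate it also records which of the intervals
$$[0,\rho],\qquad\big(\rho(1+\theta)^j,\ \rho(1+\theta)^{j+1}\big],\quad j\ge0,$$
contains that coordinate. There are at most $C(\Lambda\tau/\varepsilon)^k$ types. We show that each receives at most one call.

Suppose that the call $x=x_t$ has the same type as an earlier call $y$. Let $\lambda$ and $\mu$ be their barycentric coordinates, with the largest at index $0$. For $i\ge1$, set $\mu_i'=\lambda_i$ if $\lambda_i\le\rho$ and $\mu_i'=\mu_i$ otherwise. Choose $\mu'_0$ so that the coordinates sum to one, and call the resulting point $y'$. Then $\mu_0'\ge1/d-k\rho\ge1/(2d)$ and $\|y-y'\|_1\le2k\rho$. Hence
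$$G_t(y')\le\eta+4k\rho\le\varepsilon/2 .$$

For $i\ge1$ we have $|\lambda_i-\mu_i'|\le\theta\min(\lambda_i,\mu_i')$. Summing gives $|\lambda_0-\mu_0'|\le\theta\le\omega\min(\lambda_0,\mu_0')$. So both $x+(x-y')/\omega$ and $y'+(y'-x)/\omega$ lie in $\sigma$. By convexity along this line, any convex $h$ with oscillation at most $D$ on $\sigma$ satisfies
$$|h(x)-h(y')|\le\omega D .$$

Let $g=G_t(x)$, which exceeds $\varepsilon$. **Since $x$ has the widest gap**, both $U_t$ and $L_t$ are within $g$ of $V_K$ everywhere. The convex functions $U_t-\ell$ and $L_t-\ell$ therefore have oscillation at most $2\tau+g$ on $\sigma$. It follows that
$$g\le G_t(y')+2\omega(2\tau+g)\le\frac\varepsilon2+\frac\varepsilon4+\frac g8<g,$$
a contradiction. ∎

Given affine functions $\ell_1,\dots,\ell_N$ on $\mathcal X$ with maximum $W$, call $I\subset[N]$ a *tie set* if it is exactly the set of maximizers at some context $x_I$. Singletons are allowed. Call $i$ *active* at $x$ if $\ell_i(x)\ge W(x)-3d\varepsilon$. For a finite instance $\{b_i\}$, these terms refer to the functions $\langle\cdot,b_i\rangle$.

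**Lemma A.2.** Suppose $K'=\{b_1,\dots,b_N\}\subset[0,1-3\varepsilon]^d$ has at least $n$ tie sets of size at most $d$, and at most $p$ active indices at each context. Then every correct algorithm has cost at least $n/(3p^d)$ on $K'$. Every correct estimator in the model of Section 5 takes at least $cn/(p^d\varepsilon^2)$ samples on $K'$ in expectation.

*Proof.* For each such tie set $I$, define
$$z_I=\frac1{|I|}\sum_{i\in I}b_i+3\varepsilon\mathbf 1,\qquad K_I=K'\cup\{z_I\},\qquad D_I=\{x:\langle x,z_I\rangle>V_{K'}(x)\}.$$
The difference $V_{K_I}-V_{K'}$ lies in $[0,3\varepsilon]$, equals $3\varepsilon$ at $x_I$, and vanishes outside $D_I$. At any $x\in D_I$, every member of $I$ is active. So each context lies in at most $p^d$ of the sets $D_I$.

Fix an exact oracle for $K'$, and one for $K_I$ that agrees with it outside $D_I$. With shared randomness, the two runs of an algorithm coincide until it calls a context in $D_I$. No output is correct for both instances. The run on $K'$ therefore enters $D_I$ with probability at least $1/3$. Summing over $I$ proves the first claim.

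For the second claim, use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). It says that the expected sum of the per-sample divergences up to a stopping time is at least the binary divergence between the two probabilities of any event determined by that time. No estimate is within $\varepsilon$ of both value functions, so
$$\tfrac92\varepsilon^2\,\mathbb E_{K'}[\text{number of samples in }D_I]\ge\mathrm{kl}(2/3,1/3).$$
Again sum over $I$. ∎

**Lemma A.3.** Let $a_1,\dots,a_N\in[0,1]^d$ and $\ell_i(x)=\langle x,a_i\rangle+\varepsilon E_i$, where the $E_i$ are independent exponential variables of mean one. Let $n$ be the number of tie sets.

1. Almost surely, every tie set has size at most $d$, we have $n\le CN^{\lfloor d/2\rfloor}$, and $\mathcal X$ is the union of at most $Cn$ simplices of dimension $k$ on each of which $W$ is affine.
2. With probability at least $1/2$, we have $\max_iE_i\le\log(4N)$ and at most $C\Lambda$ indices are active at every context.

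*Proof.* (1) For $Y>\max W$, consider the $d$-polytope
$$\{(x,y):x\in\mathcal X,\ W(x)\le y\le Y\}.$$
Suppose that $y=\ell_i(x)$ for $i\in I$ and $x_j=0$ for $j\in J$. Then $(E_i)_{i\in I}$ lies in a fixed affine subspace of dimension at most $d-|J|$. This has probability zero if $|I|+|J|>d$. So almost surely the polytope is simple and tie sets have size at most $d$.

Distinct tie sets give distinct faces. By the upper bound theorem (McMullen, 1970), a $d$-polytope with $M$ facets has at most $CM^{\lfloor d/2\rfloor}$ faces. This bounds $n$.

Each vertex on the graph of $W$ is determined by its pair $(I,J)$, so there are at most $2^dn$ such vertices. In a simple polytope, each vertex belongs to $d!$ maximal simplices of the barycentric subdivision of the boundary. Projecting those on the graph of $W$ onto $\mathcal X$ gives the required simplices.

(2) By a union bound, the condition on $\max_iE_i$ fails with probability at most $1/4$.

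Fix $x$ and $p<N$, and let $Z_i=\ell_i(x)/\varepsilon$ and $h=3d+2$. Condition on the set of indices of the $p$ largest values, and on all the other values. Let $z$ be the largest of those others. The top $p$ variables are then independent, each conditioned to exceed $z$. By memorylessness, each exceeds $z+h$ with probability at least $e^{-h}$. Hence more than $p$ of the $Z_i$ lie within $h$ of their maximum with probability at most $(1-e^{-h})^p$.

Take $p=\lceil C\Lambda\rceil$; if $p\ge N$ there is nothing to prove. Apply a union bound over an $\ell_1$-net of $\mathcal X$ with radius $\varepsilon$ and size at most $(C/\varepsilon)^d$. The failure probability is at most $1/4$. An index that is active at any context is within $h\varepsilon$ of the maximum at the nearest net point, which completes the proof. ∎

**Proof of Theorem 4.1.** Let $P$ be a smallest $\varepsilon$-accurate set and let $N=|P|$. Put
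$$\kappa=\varepsilon\big(3+\log(4N)\big)\le C\varepsilon\Lambda<1.$$
Apply Lemma A.3 to the points $a_i$ of $(1-\kappa)P$, and fix a realization satisfying both parts. Let $K'=\{a_i+\varepsilon E_i\mathbf 1\}$. Then $K'\subset[0,1-3\varepsilon]^d$, its value function is $W$, and $\|V_K-W\|_\infty\le\varepsilon+\kappa$.

Lemma A.1, with $\tau=\varepsilon+\kappa$ on each of the $Cn$ simplices, gives
$$T(K)\le Cn\Lambda^{2k}.\tag{1}$$
Lemma A.2 gives $n\le C\Lambda^d\,\mathrm{cost}_{\mathcal A}(K')$. Since $2k+d=3d-2$, the main inequality follows. The claim about ratios follows because $\mathrm{OPT}_\varepsilon(K')\le N$. ∎

## B Proof of Theorem 4.2

By (1), the upper bounds reduce to counting tie sets. We keep the notation of Lemma A.3 and work on the probability-one event of its first part, for the family and all its subfamilies.

Call a tie set $I$ *robust* if $x_I$ can be chosen with $\ell_j(x_I)\le W(x_I)-\varepsilon$ for all $j\notin I$, and fix such a choice. Adding $1$ to $E_i$ for each $i\in I$ turns a tie set into a robust one, and multiplies the density by $e^{-|I|}$. Therefore
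$$\mathbb E\,n\le e^d\,\mathbb E[\text{number of robust tie sets}].\tag{2}$$

Identify $\mathbf 1^\perp$ isometrically with $\mathbb R^k$, and let $p_i$ be the projection of $a_i$ onto it. The *points of $I$* are the $p_i$ with $i\in I$. An *anchor* of $I$ is a convex combination of them with all weights at least $1/(2d)$. The centroid is one example.

Choose a point $v_0$ of $I$. For $j\ge1$, let $v_j$ be a point of $I$ farthest from the affine hull of $v_0,\dots,v_{j-1}$, and let $s_j(I)$ be that distance. The sequence $s_j(I)$ is nonincreasing.

**Lemma B.1.**

1. At most $C\prod_{i=1}^k\max\{1,\sqrt{w_i/\varepsilon}\}$ robust tie sets have an anchor in a given rectangular box, of any orientation, with sides $w_1,\dots,w_k\ge0$.
2. There is $c_0=c_0(d)>0$ such that, if $s_j(I)\ge s>0$, then $I$ has an anchor with $j$ of its coordinates in $c_0s\mathbb Z$.

*Proof.* (1) Let $q_I$ be the anchor, and let $\ell_I$ be the same convex combination of the $\ell_i$. Then $\ell_I\le W$, with equality at $x_I$. For $I\ne J$,
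$$\langle q_I-q_J,x_I-x_J\rangle=[W(x_I)-\ell_J(x_I)]+[W(x_J)-\ell_I(x_J)]\ge\frac\varepsilon{2d},$$
because one of the two sets contains an index outside the other.

Project the $x_I$ onto $\mathbf 1^\perp$ and use the axes of the box. With $w_i'=\max(w_i,\varepsilon)$, divide coordinate $i$ of each $q_I$ by $\sqrt{w_i'}$, and multiply that of each $x_I$ by $\sqrt{w'_i}$. This preserves the inner product. Since $\|u+v\|^2\ge4\langle u,v\rangle$, the rescaled sums $q_I+x_I$ are $\sqrt{2\varepsilon/d}$-separated. They lie in a box with sides $3\sqrt{w_i'}$, so comparing volumes proves the claim.

(2) In the Gram–Schmidt basis, the matrix with columns $v_1-v_0,\dots,v_j-v_0$ equals $\mathrm{diag}(s_1,\dots,s_j)$ times a unit triangular matrix with entries in $[-1,1]$. Its least singular value is thus at least $cs$. So the convex hull of the points of $I$ contains a $j$-dimensional ball of radius $cs$.

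By the Cauchy–Binet formula, projection onto some $j$ coordinates has determinant at least $c$ in absolute value on the plane of this ball. Its singular values are at most one, so each is at least $c$. The midpoint of the centroid and any point of the hull is an anchor. The projected anchors therefore contain a ball of radius $cs$ in $\mathbb R^j$, which meets $c_0s\mathbb Z^j$ for small $c_0$. ∎

**Lemma B.2.** The number of robust tie sets is at most $C\min\{\varepsilon^{-k/2},\ N\Lambda\varepsilon^{-\beta_d}\}$.

*Proof.* Lemma B.1(1) with all sides equal to $C$ gives $C\varepsilon^{-k/2}$. We treat the two terms of $\beta_d$ in turn.

*First term.* Robust tie sets with $s_1(I)\le\varepsilon/3$ are pairwise disjoint. Indeed, if $i\in I\cap J$ and $j\in I\setminus J$, then
$$\varepsilon\le\langle p_i-p_j,x_J-x_I\rangle\le\tfrac{2\varepsilon}3\sqrt2<\varepsilon,$$
which is impossible. There are thus at most $N$ of them.

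Divide the remaining sets into $O(\Lambda)$ scales $s\le s_1(I)<2s$. At one scale, tile $\mathbb R^k$ by cubes of side $2s$ and assign $I$ to the cube $Q$ containing $v_0$. All points of $I$ lie in the concentric cube $3Q$. Let $N_Q$ count the indices $i$ with $p_i\in3Q$, so that $\sum_QN_Q\le CN$.

Write $m=\lfloor d/2\rfloor$. By Lemma A.3(1), applied to these $N_Q$ functions, at most $CN_Q^m$ sets are assigned to $Q$. By Lemma B.1(2), each of them has an anchor on one of $O(1)$ coordinate hyperplanes meeting $3Q$. So Lemma B.1(1) also bounds their number by $CM$, where $M=\varepsilon^{-(d-2)/2}$. Since
$$\min\{N_Q^m,M\}\le N_QM^{1-1/m},$$
summing over cubes and scales gives the first term.

*Second term.* Let $j=\lfloor\sqrt{d/5}\rfloor$. If $N\ge\varepsilon^{-j/4}$, the bound $C\varepsilon^{-k/2}$ suffices. Otherwise $j\ge1$, and we put $s=\varepsilon^{1/4}$.

Sets with $s_j(I)\ge s$ have anchors on $Cs^{-j}$ flats of dimension $k-j$. They number at most
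$$Cs^{-j}\varepsilon^{-(k-j)/2}=C\varepsilon^{-k/2+j/4}.$$

Every other set lies within distance $s$ of the affine hull of $v_0,\dots,v_{j-1}$. There are at most $N^j$ choices of these points. For each choice, the centroid lies in a box with $j-1$ sides of length $C$ and $d-j$ sides of length $2s$. These sets number at most
$$CN^j\varepsilon^{-k/2}s^{(d-j)/2}\le C\varepsilon^{-k/2-j^2/4+(d-j)/8}\le C\varepsilon^{-k/2+j/4},$$
because $d\ge5j^2\ge2j^2+3j$. ∎

**Lemma B.3.** Let $m\ge1$, $q\ge2$, $mq\le d$ and $\sqrt\varepsilon\le r\le1$. There is an instance in $[0,1/2]^d$ with $m\nu$ actions, where $\nu=\Theta(r^{-(q-1)})$, that has at least $\nu^m$ tie sets of size $m$ and at most $C$ active indices at each context.

*Proof.* We may assume $mq=d$, since any extra objectives can be copies of the first. Let $\mathcal U$ be a maximal $r$-separated set of nonnegative Euclidean unit vectors in $\mathbb R^q$, and let $\nu=|\mathcal U|$. Split the coordinates into $m$ blocks of length $q$. For each block and each $u\in\mathcal U$, include the action equal to $u/2$ on that block and zero elsewhere.

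Each tuple $(u_1,\dots,u_m)\in\mathcal U^m$ gives a tie set, at the context proportional to that tuple.

Every context $x$ has a block of Euclidean norm at least $1/d$, so its value is at least $1/(4d)$. Suppose that the action $u$ of some block is active. That block of $x$ then has norm at least $1/(4d)$; let $\hat x$ be its direction. Comparing $u$ with the member of $\mathcal U$ nearest to $\hat x$ gives
$$\langle\hat x,u\rangle\ge1-r^2/2-24d^2\varepsilon .$$
Hence $\|u-\hat x\|\le7dr$, and at most $C$ members of $\mathcal U$ satisfy this. ∎

**Proof of Theorem 4.2.** (a) Apply Lemma A.3(1) to a smallest $\varepsilon$-accurate set. Choose a realization with all $E_i\le1$, which has positive probability. Then $|V_K-W|\le\varepsilon$, and Lemma A.1 with $\tau=\varepsilon$ gives the upper bound. For the converse, combine Lemmas B.3 and A.2 with $q=2$, $m=\lfloor d/2\rfloor$ and $r=C/N$.

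(b) Lemmas B.3 and A.2 with $r=\sqrt\varepsilon$ give a ratio of at least
$$c\,\nu^{m-1}\ge c\,\varepsilon^{-(m-1)(q-1)/2}.$$
For the upper bound, Markov's inequality gives $n\le4\,\mathbb En$ with probability at least $3/4$. We may therefore impose this condition too when choosing the realization in the proof of Theorem 4.1. Then (1), (2) and Lemma B.2 give
$$T(K)\le C\Lambda^{2k}\min\big\{\varepsilon^{-k/2},\ \mathrm{OPT}_\varepsilon(K)\,\Lambda\,\varepsilon^{-\beta_d}\big\},\tag{3}$$
which proves the claim. ∎

## C Proof of Theorem 5.1

We simulate the oracle of Assumption 3.1 using two published results.

- For a $1$-Lipschitz convex function on a convex body of fixed dimension, observed with subgaussian noise, there is an algorithm whose regret over $S$ samples is $\sqrt S\,\mathrm{polylog}(S)$ with probability at least $1-1/S$ (Agarwal et al., 2013).
- A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960).

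Let $\xi=\varepsilon/28$. By the first result, the average of the iterates is a $\xi/2$-minimizer after $C\varepsilon^{-2}\Lambda^C$ samples. Repeating $O(\Lambda)$ times and keeping the empirically best candidate gives a $\xi$-minimizer with failure probability at most $\varepsilon^{d}$. A single value can be estimated to within $\xi$ with the same cost and failure probability.

**Lemma C.1.** An answer satisfying Assumption 3.1 with $\eta=\varepsilon/4$ can be computed from $C\varepsilon^{-2}\Lambda^C$ samples, with failure probability at most $C\Lambda\varepsilon^d$.

*Proof.* Suppose all estimates and minimizations are accurate to within $\xi$. Given $x$, estimate $V_K(x)$ by $\hat v$. Start with $Z=[0,1]^d$ and repeat the following steps, where $z$ is the centroid of $Z$.

1. If $\langle x,z\rangle<\hat v-2\xi$, intersect $Z$ with $\{\langle x,\cdot\rangle\ge\hat v-2\xi\}$ and begin the next iteration.
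2. Find a $\xi$-minimizer $y$ of $V_K-\langle\cdot,z\rangle$ on $\mathcal X$, and estimate $V_K(y)$ by $\hat u$.
3. If $\langle y,z\rangle>\hat u+2\xi$, intersect $Z$ with $\{\langle y,\cdot\rangle\le\hat u+2\xi\}$. Otherwise return $a=z-4\xi\mathbf 1$.

Let $a^*\in K$ be optimal at $x$. No cut removes a point of $[0,1]^d$ within $\ell_\infty$-distance $\xi$ of $a^*$, so $Z$ always has volume at least $\xi^d$. Every cut removes the centroid, so the loop ends within $C\Lambda$ iterations.

On return, $\min(V_K-\langle\cdot,z\rangle)\ge-4\xi$ and $\langle x,z\rangle\ge V_K(x)-3\xi$. Hence $\langle\cdot,a\rangle\le V_K$ and $\langle x,a\rangle\ge V_K(x)-7\xi$, as required. A union bound over the iterations gives the failure probability. ∎

**Proof of Theorem 5.1.** Run MaxGap with this oracle and output the final $L_t$. By (3) and a union bound, its first $T(K)$ answers are all valid with probability at least $2/3$. In that case it stops with $V_K-\varepsilon\le L_t\le V_K$ after at most $C\Lambda^C\varepsilon^{-2}T(K)$ samples.

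By (1) and Lemma A.2, we have $\varepsilon^{-2}T(K)\le C\Lambda^{3d-2}S^*$. By (3), the same quantity is at most $C\Lambda^{2k}\varepsilon^{-2-k/2}$. This proves the upper bound. The worst-case lower bound follows from Lemmas B.3 and A.2 with $m=1$, $q=d$ and $r=\sqrt\varepsilon$. ∎
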